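\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rmk}{Remark}

\title{\bf Pathwise Time-Windowed Risk Estimation\\ in Deterministic Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the risk of the worst time window along each sample path of a stochastic process. An example is the probability that the average current in a line exceeds its rating in some 5-minute window. Solving this problem by state augmentation has a cost exponential in the number of time steps per window. We show that this cost can be avoided. For every finite Markov chain and every family of windows and ratings, the probability of a violation has a deterministic fully polynomial approximation scheme with relative error. For time-invariant data, the running time is polynomial in the logarithm of the horizon. For Lipschitz diffusions of fixed dimension, we obtain guaranteed upper bounds on the mean, quantiles and expected shortfall of the worst window, at a cost polynomial in the inverse accuracy. Degenerate noise and delayed feedback through the noise channel are allowed. The proof places the conditional probability of safety in a small ball of a Hilbert space whose kernel is an ordinary first-passage probability. In contrast, minimizing the peak windowed risk of a three-dimensional controlled diffusion to inverse-polynomial accuracy is PSPACE-hard, for every law-invariant coherent risk measure other than the mean.
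\end{abstract}

\section{Introduction}

Overload limits in power systems apply to averages over time. A conductor tolerates a large current for one second and a smaller current for five minutes, and it is unsafe as soon as any window exceeds the rating for its length. The operator of a noisy system therefore needs the distribution of the worst window, whose position changes from one sample path to the next. This work computes guaranteed bounds on that distribution.

Let $x(t)\in\R^n$ be a stochastic process on $[0,T]$ that starts in a set $X_0$, and let $p$ be a state function with values in $[0,1]$. Window lengths range over an interval $[h,H]\subseteq(0,T]$, and a weight $\rho:[h,H]\to[0,1]$ encodes the rating of each length. Let $\Risk$ be a risk measure.

\begin{prob}\label{prob:main}
Find the worst-case risk of the pathwise peak,
\begin{equation}\label{eq:main}
P^*=\sup_{x(0)\in X_0}\Risk(M),\qquad
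M=\max_{\substack{0\le s<t\le T\\ h\le t-s\le H}}\ \frac{\rho(t-s)}{t-s}\int_s^t p(t',x(t'))\,dt'.
\end{equation}
\end{prob}

Miller, Schmid, Tacchi, Henrion and Smith \cite{source} introduced time-windowed risk estimation for $H=h$ and $\rho=1$, with the two operations in the opposite order. They evaluate the risk on one deterministic window and then optimize the window. They bound this value by linear programs (LPs) in occupation measures on $n+2$ variables, and they name risk-minimizing control as the main open direction. The risk of the worst deterministic window can be far below $P^*$ (Section \ref{sec:example}), so it does not certify that all windows are safe at once.

The obstacle in Problem \ref{prob:main} is memory. Updating a sliding average requires the value that leaves the window, and hence the whole recent path. Barrier functions and occupation measures bound the probability that a Markov state enters an unsafe set \cite{prajna,unsafe}, but here that state is a path segment. Finite-dimensional approximations of moving averages need more coordinates as the accuracy increases \cite{btw}. The occupation-measure relaxation for delay equations in \cite{delay} has fixed dimension, but its tightness is only conjectured there.

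In statistics, $M$ is called a scan statistic \cite{glaz}. Markov chain embedding gives its exact distribution, using a number of states that is in general exponential in the window length \cite{fu,wu}. Special processes admit exact formulas \cite{shepp}. For stationary one-dependent sequences there are approximations with explicit error bounds, whose size is set by the model \cite{haiman}. Importance sampling is efficient, but its guarantee is statistical \cite{naiman}. Deterministic counting algorithms handle a constant number of linear constraints \cite{gkm,svv}, whereas Problem \ref{prob:main} has one constraint per window. We know of no earlier deterministic polynomial-time scheme for general Markov chains, even with one window length and additive error.

Our method rests on one observation (Lemma \ref{lem:factor}). Once the past is fixed, all windows that straddle the present reduce to a single boundary for the future running sum. The probability of staying below the boundaries of two different pasts is a positive semidefinite kernel on histories, and it can be computed with one extra state. The unknown conditional probability of safety has small norm for this kernel. Polynomially many well-chosen trajectories therefore determine the probability of safety.

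The trajectories are chosen by a form of kernel herding \cite{herding}. Its sequential version \cite{skh} uses a kernel on the current state, assumes regularity of the model with respect to that kernel, and leaves kernels on histories to future work. Greedy $L^2$ compression with an inner-product oracle also appears in recent work on deterministic counting \cite{yz}. We further use the rounding technique of \cite{gkm,svv}, the union decomposition of \cite{klm}, and the shifting argument of \cite{hm}.

This work makes the following contributions.
\begin{itemize}
\item A deterministic fully polynomial scheme, with relative error, for the probability that a Markov chain violates any of an arbitrary family of window limits (Theorem \ref{thm:fptas}). No mixing or stationarity is assumed. For time-invariant data the horizon may be exponentially long or infinite (Theorem \ref{thm:long}).
\item Guaranteed bounds of prescribed accuracy for Problem \ref{prob:main} in continuous time, at polynomial cost, including systems with delayed feedback (Theorem \ref{thm:sde} and Corollary \ref{cor:risk}).
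\item A proof that the control problem raised in \cite{source} has no comparable algorithm unless $\mathrm{P}=\mathrm{PSPACE}$, for any law-invariant coherent risk measure other than the mean (Theorem \ref{thm:control}).
\end{itemize}

Section \ref{sec:prelim} fixes notation and models. Section \ref{sec:setup} gives an example, lists the assumptions and derives the kernel. Section \ref{sec:chain} treats finite chains, and Section \ref{sec:sde} treats diffusions. Section \ref{sec:hard} contains the hardness results, and Section \ref{sec:conclusion} lists what remains open. Longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Acronyms/Initialisms}
\begin{description}
\item[ES] Expected Shortfall
\item[LP] Linear Program
\item[SDE] Stochastic Differential Equation
\end{description}

\subsection{Notation}
We write $[z]_+=\max(z,0)$ and $\clip(z)=\min([z]_+,1)$. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. Rational inputs are written in binary, and running times count bit operations.

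\subsection{Risk Measures}
Let $\Psi:[0,\infty)\to[0,1]$ be nondecreasing, with $\Psi(0)=0$ and $\Psi(1)=1$. The associated \emph{distortion risk} of a random variable $Y\in[0,1]$ is
\begin{equation}\label{eq:distortion}
\Risk(Y)=\int_0^1\Psi\big(\PP(Y>c)\big)\,dc .
\end{equation}
The choice $\Psi(u)=\min(u/\alpha,1)$ gives the ES at level $\alpha\in(0,1]$, which is the mean when $\alpha=1$. The choice $\Psi(u)=\one\{u>\alpha\}$ with $\alpha<1$ gives the $(1-\alpha)$-quantile. For any bounded $Y$,
\begin{equation}\label{eq:es}
\ES_\alpha(Y)=\sup\{\E[YY'] : 0\le Y'\le 1/\alpha,\ \E Y'=1\},
\end{equation}
and $\ES_0$ denotes the essential supremum.

A risk measure is \emph{coherent} if it is monotone, subadditive, positively homogeneous and commutes with the addition of constants. We use Kusuoka's theorem \cite{kusuoka,jst}: on the bounded random variables of an atomless standard probability space, every law-invariant coherent risk measure has the form
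\begin{equation}\label{eq:kusuoka}
\Risk(Y)=\sup_{\mu\in\mathcal M}\int_{[0,1]}\ES_\alpha(Y)\,d\mu(\alpha)
\end{equation}
for some set $\mathcal M$ of probability measures. In particular $\Risk\ge\E$.

\subsection{Stochastic Processes}
A \emph{windowed chain} is a Markov chain $\xi_0,\dots,\xi_J$ on a set $\St$ of $S$ states, with a fixed initial state and rational transition matrices $P_1,\dots,P_J$. It comes with rational scores $a_t(x)$ and rational limits $c_{s,t}$ for $0\le s<t\le J$. The running sum and the violation event are
\begin{equation}
Z_t=\sum_{i=1}^t a_i(\xi_i),\qquad V=\{Z_t-Z_s>c_{s,t}\text{ for some }s<t\}.
\end{equation}
A window is \emph{switched off} by giving it a limit above every possible sum. Stopping at a boundary is modelled by an absorbing state with a very negative score, or a very positive score if exit counts as failure. Probabilities conditional on $\xi_t=x$ are defined through the transition matrices. We write $P_{\min}$ for the smallest positive transition probability.

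In continuous time we consider the SDE
\begin{equation}\label{eq:sde}
dx=f(t,x(t))\,dt+g(t,x(t))\big(b(t,x(t),x(t-\tau))\,dt+dW\big),\qquad x(t)=x_0\ \text{ for }t\le0 .
\end{equation}
Here $W$ is an $n$-dimensional Wiener process, $\tau\in[0,T]$, and the matrix $g$ may be singular. The system is \emph{undelayed} if $b$ does not depend on its last argument. The choice $b=0$ gives a general It\^o SDE.

\section{Time-Windowed Risk Setup}\label{sec:setup}

This section compares the two orders of optimization, states the assumptions on \eqref{eq:sde}, and constructs the kernel used in the rest of the paper.

\subsection{Example of Risk Estimation}\label{sec:example}
Let the scores be independent and equal to $1$ with probability $0.01$, and $0$ otherwise. Fix a window length. On every deterministic window, the average has mean $0.01$ and, by subadditivity, $\ES_{0.1}$ at most $0.1$. The time-pooled distribution of the scores, which the ES program of \cite{source} evaluates, has $\ES_{0.1}$ equal to $0.1$. These numbers do not depend on the horizon. As the horizon grows, however, a window consisting only of ones occurs with probability tending to one. The mean, the ES and every quantile of $M$ then tend to $1$.

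\subsection{Assumptions}
Windowed chains need no assumptions. For \eqref{eq:sde} we take $T\ge1$ and suppose that constants $L\ge1$, $\beta\in[0,L]$, $\lambda\in\R$ and $\gamma\ge0$ are given such that:
\begin{itemize}
\item[A1] The functions $f,g,b,p,\rho$ are $L$-Lipschitz, with $|f(t,0)|\le L$, $|g|\le L$ and $|b|\le\beta$. The set $X_0$ is compact and lies in the ball of radius $L$ about the origin, and $h\ge1/L$.
\item[A2] For all $t,x,y$, we have $\inp{x-y}{f(t,x)-f(t,y)}\le\lambda|x-y|^2$ and $|g(t,x)-g(t,y)|\le\gamma|x-y|$.
\item[A3] The numerical parameters are rational. The functions in A1 can be evaluated at rational points to $j$ bits, in time polynomial in $j$ and the length of the argument. For $d\in(0,1/2)$, a finite set of rational points within Hausdorff distance $d$ of $X_0$ can be listed in time $(L/d)^{O(n)}$.
\end{itemize}
Assumption A1 implies A2 with $\lambda=\gamma=L$, and smaller constants improve the running time. Polynomial data on a compact invariant set satisfy A1 after modification outside that set.

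\subsection{A Kernel on Histories}
A \emph{history} at time $t$ is a sequence $\omega=(x_0,\dots,x_t)$, and $\omega y$ is its extension by the state $y$. Let $\ok(\omega)\in\{0,1\}$ indicate that no window ending by time $t$ is violated. Let $U(\omega)=\PP(V^c\mid\omega)$ be the conditional probability of safety.

The following definition also applies when the transition probabilities $P(y\mid\omega)$ depend on the whole history. A \emph{$\Gamma$-factorization} consists, for each $t$, of a Hilbert space $\mathcal H_t$, a vector $G_t\in\mathcal H_t$, and vectors $\phi(\omega)\in\mathcal H_t$ for the histories at time $t$, such that
\begin{equation}\label{eq:factor}
U(\omega)=\inp{\phi(\omega)}{G_t},\qquad \|G_t\|\le\Gamma,\qquad
\kappa(\omega,\omega'):=\inp{\phi(\omega)}{\phi(\omega')}\in[0,1].
\end{equation}
Our algorithms evaluate only $\kappa$. They never compute $G_t$.

The \emph{margin} that a history $\omega$ at time $t$ leaves at a later time $r$ is
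\begin{equation}
m_r(\omega)=\min_{0\le s\le t}\big(c_{s,r}-(Z_t-Z_s)\big),
\end{equation}
where the running sums are evaluated along $\omega$.

\begin{lem}\label{lem:factor}
Every windowed chain has a $\sqrt S$-factorization with kernel
\begin{equation}\label{eq:kernel}
\kappa(\omega,\omega')=\ok(\omega)\,\ok(\omega')\,\one\{x_t=x_t'\}\;
\PP\big(Z_r-Z_t\le\min\{m_r(\omega),m_r(\omega')\}\ \ \forall r>t\ \big|\ \xi_t=x_t\big).
\end{equation}
\end{lem}
\begin{proof}
For a continuation $\sigma=(x_{t+1},\dots,x_J)$, let $P(\sigma\mid x)$ be its probability given $\xi_t=x$. Let $\mathcal H_t$ be the $L^2$ space of the measure that gives mass $P(\sigma\mid x)$ to the pair $(x,\sigma)$. This measure has total mass $S$.

Let $K(\omega,\sigma)$ indicate that the concatenated path violates no window with start $s\le t$. Equivalently, $\ok(\omega)=1$ and $Z_r-Z_t\le m_r(\omega)$ for all $r>t$. Let $G_t(x,\sigma)$ indicate that no window with start $s>t$ is violated. This does not depend on $\omega$. Put
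\[
\phi(\omega)(x,\sigma)=\one\{x=x_t\}\,K(\omega,\sigma).
\]
The path is safe exactly when $KG_t=1$, so $U(\omega)=\inp{\phi(\omega)}{G_t}$. Since $G_t$ is an indicator, $\|G_t\|^2\le S$. Multiplying $K(\omega,\sigma)$ by $K(\omega',\sigma)$ and integrating gives \eqref{eq:kernel}.
\end{proof}

The probability in \eqref{eq:kernel} is an instantaneous safety probability for the time, the state and one accumulator. For a state in $\R^n$ it involves $n+2$ variables, whatever the number and lengths of the windows.

\section{Time-Windowed Programs for Markov Chains}\label{sec:chain}

This section turns a factorization into an error certificate, and then into an approximation scheme.

\subsection{Scenario Certificate}
Let $\omega^1,\dots,\omega^N$ be paths of length $J$ from the initial state, and let $\omega^i_t$ be the history of $\omega^i$ at time $t$. Define the defects
\begin{equation}\label{eq:defect}
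d^i_t=\phi(\omega^i_t)-\sum_{y\in\St}P(y\mid\omega^i_{t-1})\,\phi(\omega^i_{t-1}y),\qquad D_t=\sum_{i=1}^N d^i_t .
\end{equation}
Each $\|D_t\|^2$ is an explicit linear combination of values of $\kappa$.

\begin{thm}\label{thm:cert}
Under a $\Gamma$-factorization, every choice of paths satisfies
\begin{equation}\label{eq:cert}
\Big|\PP(V^c)-\frac1N\sum_{i=1}^N\ok(\omega^i)\Big|\le\frac{\Gamma}{N}\sum_{t=1}^J\|D_t\| .
\end{equation}
\end{thm}
\begin{proof}
The tower property gives $U(\omega)=\sum_yP(y\mid\omega)U(\omega y)$. By \eqref{eq:factor}, $U(\omega^i_t)-U(\omega^i_{t-1})=\inp{d^i_t}{G_t}$. The sum over $t$ telescopes to $\ok(\omega^i)-\PP(V^c)$. Summing over $i$ gives $\sum_t\inp{D_t}{G_t}$, and the Cauchy--Schwarz inequality gives \eqref{eq:cert}.
\end{proof}

\begin{rmk}
Independent Monte Carlo paths satisfy $\E\|D_t\|^2\le N$. Evaluating \eqref{eq:cert} on such paths gives an error bound that holds with certainty and has expected size at most $\Gamma J/\sqrt N$.
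\end{rmk}

Paths with small defects can also be found without randomness.

\begin{lem}\label{lem:greedy}
Suppose that the transition probabilities are known and that $\kappa$ can be evaluated to additive accuracy $1/(8N)$. With at most $J(NS)^2$ such evaluations and polynomial further work, one can construct paths for which the right side of \eqref{eq:cert} is at most $\Gamma J\sqrt{3/N}$.
\end{lem}
\begin{proof}
Suppose that all paths are built up to time $t-1$. We extend them one at a time, using the kernel values among the $NS$ candidates $\omega^i_{t-1}y$. When path $i$ is reached, put $D=\sum_{j<i}d^j_t$. This is a combination of vectors $\phi$ whose coefficients have absolute sum at most $2N$. Hence each number $\inp{D}{\phi(\omega^i_{t-1}y)}$ is known within $1/4$.

Among the states $y$ with $P(y\mid\omega^i_{t-1})>0$, choose one that minimizes the computed value. Its true value exceeds the minimum, and therefore the $P(\cdot\mid\omega^i_{t-1})$-average, by at most $1/2$. Thus $\inp{D}{d^i_t}\le1/2$. Since $0\le\kappa\le1$, expanding \eqref{eq:defect} gives $\|d^i_t\|^2\le2$. It follows that $\|D+d^i_t\|^2\le\|D\|^2+3$, and so $\|D_t\|^2\le3N$.
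\end{proof}

\subsection{Relative Error}
The running sum can take exponentially many values. The next lemma replaces it by a small register. It is a version of \cite[Theorem 4.2]{gkm} for first-passage events.

\begin{lem}\label{lem:register}
Given $s<J$ and rationals $m_{s+1},\dots,m_J$, let $E=\{Z_r-Z_s>m_r\text{ for some }r>s\}$. For $\theta\in(0,1)$, one can construct a register $z_r$ with the following properties, in time polynomial in the input length and $1/\theta$.
\begin{enumerate}
\item The register is $0$ for $r\le s$. Afterwards it is a function of $(r,z_{r-1},\xi_r)$, and it takes polynomially many values.
\item The event $E'=\{z_J=\infty\}$ contains $E$, and $\PP(E'\mid\xi_s=x)\le(1+\theta)\,\PP(E\mid\xi_s=x)$ for every $x$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:register}.
\end{proof}

The pair $(\xi_r,z_r)$ is a Markov chain of polynomial size, so probabilities of $E'$ can be computed exactly by backward recursion.

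\begin{thm}\label{thm:fptas}
Given a windowed chain and $\epsilon\in(0,1)$, a deterministic algorithm returns $\hat v$ with
\[
|\hat v-\PP(V)|\le\epsilon\,\PP(V),
\]
in time polynomial in the input length and $1/\epsilon$.
\end{thm}
\begin{proof}
\emph{Additive error.} Lemma \ref{lem:register} evaluates the kernel \eqref{eq:kernel} to accuracy $1/(8N)$ in time polynomial in the input length and $N$. Take $N=\lceil3SJ^2/\theta^2\rceil$. Lemma \ref{lem:factor}, Theorem \ref{thm:cert} and Lemma \ref{lem:greedy} then give the probability of safety of any windowed chain within $\theta$, in polynomial time.

\emph{Relative error.} Put $\theta=\epsilon/(3J)$. Let $V_s$ be the event that some window starting at $s$ is violated, and let $O_s$ be the event that no window starting before $s$ is violated. Then $\PP(V)=\sum_{s=0}^{J-1}\PP(V_s\cap O_s)$. Lemma \ref{lem:register} with $m_r=c_{s,r}$ gives an event $V_s'\supseteq V_s$ with $\PP(V'_s)\le(1+\theta)\PP(V_s)$. Discard the indices with $\PP(V'_s)=0$.

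Let $\tilde P_t$ be the transition matrices of the pair $(\xi_t,z_t)$, and let $\pi_t(u)$ be the probability of $V'_s$ given that the pair equals $u$ at time $t$. The event $V'_s$ depends only on the final pair. Conditional on $V'_s$, the pair is therefore a Markov chain with transitions
\[
\tilde P_t(u,u')\,\pi_t(u')/\pi_{t-1}(u).
\]
These are rationals of polynomial length. Keep the scores and switch off all windows starting at or after $s$. The additive scheme for this chain gives $\hat o_s$ within $\theta$ of $\PP(O_s\mid V'_s)$. Hence
\[
\big|\PP(V'_s)\,\hat o_s-\PP(V_s\cap O_s)\big|\le\theta\,\PP(V'_s)+\PP(V'_s\setminus V_s)\le3\theta\,\PP(V).
\]
The sum $\hat v=\sum_s\PP(V'_s)\,\hat o_s$ has the required accuracy.
\end{proof}

\subsection{Long Horizons}
Call the data \emph{time-invariant} if $P_t=P$, $a_t=a$ and $c_{s,t}=c_{t-s}$, and only windows of length at most $w$ are monitored. The input is then $(P,a,c_1,\dots,c_w)$.

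\begin{thm}\label{thm:long}
For time-invariant data, the guarantee of Theorem \ref{thm:fptas} can be reached in time polynomial in the input length, $1/\epsilon$ and $\log J$. For $J=\infty$ it can be reached in time polynomial in the input length and $1/\epsilon$.
\end{thm}
\begin{proof}
Put $\theta=\epsilon/3$ and $k=\lceil1/\theta\rceil$. For $j=0,\dots,k-1$, cut the time axis into segments at the points of $jw+kw\mathbb Z$. Let $V^{(j)}\subseteq V$ be the event that a window contained in one segment is violated. A window has at most one multiple of $w$ in its interior, so it is cut for at most one $j$. Every path in $V$ thus lies in at least $k-1$ of these events, and $\max_j\PP(V^{(j)})\ge(1-\theta)\PP(V)$.

Fix $j$ and condition on the states at the ends of all segments. The segments become independent Markov bridges. Let $v_i$ be the conditional probability of a violation inside segment $i$. It depends only on the two end states and the length, which is at most $kw$. For each such triple, Theorem \ref{thm:fptas} and a rescaling give $\hat v_i\in[(1-\theta)v_i,v_i]$. Then
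\[
1-\prod_i(1-v_i)\ \ge\ 1-\prod_i(1-\hat v_i)=\sum_i\hat v_i\prod_{i'<i}(1-\hat v_{i'})\ \ge\ (1-\theta)\Big(1-\prod_i(1-v_i)\Big).
\]
Consider the chain of end states, killed in segment $i$ with probability $\hat v_i$. Taking expectations shows that its probability of being killed lies between $(1-\theta)\PP(V^{(j)})$ and $\PP(V^{(j)})$. We return the largest of these $k$ probabilities.

The killed chain is homogeneous apart from its first and last steps. For $J=\infty$, its absorption probability is found from a linear system. For finite $J$ we use repeated squaring and round entries down. Each squaring at most doubles the existing error in the row-sum norm, so polynomially many bits give additive error $\theta P_{\min}^{S+w}$. This suffices, because a reachable state is reachable within $S$ steps. Indeed, $\PP(V)$ is either zero or at least $P_{\min}^{S+w}$, and Theorem \ref{thm:fptas} with horizon $\min(J,S+w)$ decides which case holds.
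\end{proof}

\subsection{Delayed Dynamics}
A \emph{delayed chain} has rational transition probabilities $P_t(y\mid\xi_{t-1},\xi_{t-1-k})$, with $\xi_t=\xi_0$ for $t<0$. Suppose that the delay $k$ and the lengths of all monitored windows are at most $w$. Suppose also that rational Markov transitions $\bar P_t$ and a rational $\chi\ge1$ are given such that
\begin{equation}\label{eq:chi}
\sum_y\frac{P_t(y\mid x,x')^2}{\bar P_t(y\mid x)}\le\chi\qquad\text{for all }t,x,x',
\end{equation}
with the convention $0/0=0$. For a discretized SDE, $\chi^w$ stays bounded as the time step tends to zero.

\begin{thm}\label{thm:delay}
For a delayed chain, $\PP(V)$ can be computed deterministically within additive error $\eta$, in time polynomial in the input length, $\chi^w$ and $1/\eta$.
\end{thm}
\begin{proof}
Fix $t$, and put $t_1=\min(t+k,J)$ and $t_2=\min(t+w,J)$. Define $\mathcal H_t$ and $K$ as in Lemma \ref{lem:factor}, using $\bar P$ and continuations $\sigma=(x_{t+1},\dots,x_{t_2})$. All monitored windows with start $s\le t$ end by time $t_2$. Let $G'$ be the probability, given the path up to time $t_2$, that no window with start $s>t$ is violated. Since $k\le w$, it depends only on $(x_t,\sigma)$.

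Write $\ell_r=P_r(x_r\mid x_{r-1},x_{r-1-k})/\bar P_r(x_r\mid x_{r-1})$. For $r>t_1$, this ratio also depends only on $(x_t,\sigma)$. Put
\[
\phi(\omega)=\chi^{-(t_1-t)/2}\,\one\{x=x_t\}\,K(\omega,\sigma)\prod_{t<r\le t_1}\ell_r,\qquad
G_t=\chi^{(t_1-t)/2}\,G'\prod_{t_1<r\le t_2}\ell_r .
\]
Then $U(\omega)=\inp{\phi(\omega)}{G_t}$. Successive conditioning with \eqref{eq:chi} gives $\|G_t\|^2\le S\chi^w$.

The kernel is given by \eqref{eq:kernel} over $t<r\le t_2$, with transition weights $\bar P_r$ for $r>t_1$ and
\[
\frac{P_r(y\mid x,x_{r-1-k})\,P_r(y\mid x,x'_{r-1-k})}{\chi\,\bar P_r(y\mid x)}\qquad\text{for }r\le t_1 .
\]
The delayed states in this expression are read from the fixed histories $\omega$ and $\omega'$. By Cauchy--Schwarz and \eqref{eq:chi}, the row sums are at most one. Send the missing mass to a new state whose score is large enough to cross the margin. The kernel is then the probability that an ordinary Markov chain stays below a boundary. It lies in $[0,1]$, and Lemma \ref{lem:register} evaluates it. Apply Lemma \ref{lem:greedy} with $N=\lceil3S\chi^wJ^2/\eta^2\rceil$.
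\end{proof}

\section{Finite Truncation of Diffusions}\label{sec:sde}

This section applies the preceding results to Problem \ref{prob:main} for the SDE \eqref{eq:sde}.

\subsection{Guaranteed Risk Bounds}
Fix a level accuracy $\delta$, a relative accuracy $\epsilon$ and an absolute accuracy $\eta$, all in $(0,1/2)$. For any chosen $q\ge2$, put
\begin{equation}\label{eq:theta}
\Lambda=q\,\eta^{-1/q}\exp\big(T[\lambda+\beta\gamma+q\gamma^2]_+\big),\qquad \Theta=\frac{LT\Lambda}{\delta\epsilon}.
\end{equation}
Running times below omit a factor that depends only on $n$ and a factor polynomial in the bit length of the parameters.

\begin{thm}\label{thm:sde}
Under A1--A3, a deterministic algorithm returns a finite family $\mathcal F$ of step functions. Every $x_0\in X_0$ is matched with some $\bar F\in\mathcal F$, and every $\bar F\in\mathcal F$ with some $x_0\in X_0$, so that
\begin{equation}\label{eq:sandwich}
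\PP_{x_0}(M>c)\ \le\ \bar F(c)\ \le\ e^{\epsilon}\,\PP_{x_0}(M>c-\delta)+\eta\qquad\text{for all }c\in[0,1].
\end{equation}
For undelayed systems the running time is $\Theta^{O(n)}$. With delay it is $\Theta^{O(n)}\big(e^{\beta^2\max(\tau,H)}/\eta\big)^{O(1)}$.
\end{thm}
\begin{proof}
See Appendix \ref{app:sde}.
\end{proof}

\begin{cor}\label{cor:risk}
For every distortion risk, $\bar P=\max_{\bar F\in\mathcal F}\int_0^1\Psi(\bar F(c))\,dc$ satisfies $\bar P\ge P^*$. If $\Psi$ is concave, as for the mean and the ES, then
\[
\bar P\le e^\epsilon(P^*+\delta)+\Psi(\eta).
\]
For the $(1-\alpha)$-quantile with $\alpha>\eta$, the bound $\bar P$ is at most $\delta$ plus the value of Problem \ref{prob:main} for the $(1-\alpha')$-quantile, where $\alpha'=e^{-\epsilon}(\alpha-\eta)$.
\end{cor}
\begin{proof}
The first claim follows from the left side of \eqref{eq:sandwich} and monotonicity of $\Psi$. A concave $\Psi$ with $\Psi(0)=0$ satisfies $\Psi(e^\epsilon u+\eta)\le e^\epsilon\Psi(u)+\Psi(\eta)$. For the quantile, $e^\epsilon u+\eta>\alpha$ is equivalent to $u>\alpha'$. In both cases, replacing $c$ by $c-\delta$ raises the integral \eqref{eq:distortion} by at most $\delta$.
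\end{proof}

\subsection{Computational Complexity}
For a fixed system and horizon, the choice $q=2$ makes the cost polynomial in $1/\delta$, $1/\epsilon$, $1/\eta$ and $1/h$. The exponent does not depend on the windows. The dependence on $T$ is polynomial when $\lambda+\beta\gamma+q\gamma^2\le0$, and exponential otherwise.

The most favorable case is an undelayed system with $\gamma=0$ and $\lambda\le0$. The choice $q=\max(2,\log(1/\eta))$ gives $\Lambda=O(\log(1/\eta))$. The cost is then polynomial in the horizon and in the \emph{logarithm} of the probability being certified. Table \ref{tab:cost} summarizes the results.

\begin{table}[h]
\centering
\caption{Cost of bounding the probability of a violation. Storing a window of $w$ steps in the state would need up to $S^w$ states.}\label{tab:cost}
\begin{tabular}{l|l|l}
Model & Error & Time\\\hline
Markov chain & relative & $\poly(S,J,1/\epsilon)$\\
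Time-invariant chain & relative & $\poly(S,w,\log J,1/\epsilon)$\\
Delayed chain & additive & $\poly(S,J,\chi^w,1/\eta)$\\
Undelayed SDE & \eqref{eq:sandwich} & $\Theta^{O(n)}$\\
Undelayed SDE with $\gamma=0$, $\lambda\le0$ & \eqref{eq:sandwich} & $\big(LT\log(1/\eta)/(\delta\epsilon)\big)^{O(n)}$
\end{tabular}
\end{table}

\subsection{Examples}
The favorable case does not require a stable system, since the drift $b$ need only be bounded and Lipschitz. With $f=0$ and $g=I$, it contains every equation $dx=b(t,x)\,dt+dW$ with such a drift. It also contains the noisy swing equation of a synchronous machine,
\[
d\varphi=\upsilon\,dt,\qquad d\upsilon=(P_m-\sin\varphi-\upsilon)\,dt+g_0\,dW,\qquad g_0>0.
\]
In the coordinates $(\varphi+\upsilon,\upsilon)$ we have $f=(0,-\upsilon)$, a constant $g$ of rank one, and $b=(P_m-\sin\varphi)/g_0$ in the noise channel. Hence $\lambda=\gamma=0$.

Delay arises whenever a controller reacts to the measured window average. Append the state $\dot x_{n+1}=p/(LT)$, which raises $\lambda$ to at most $[\lambda]_++1/T$. The average equals $LT\,(x_{n+1}(t)-x_{n+1}(t-h))/h$. Theorem \ref{thm:sde} therefore covers every bounded Lipschitz feedback of this average that acts through the noise channel.

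\section{Hardness of Exact Evaluation and Control}\label{sec:hard}

\subsection{Exact Evaluation}
Unless $\mathrm P=\mathrm{NP}$, Theorem \ref{thm:fptas} cannot be made exact, and its relative error cannot be transferred from $V$ to $V^c$.

\begin{prop}\label{prop:exact}
Computing $\PP(V)$ is \#P-hard, and deciding whether $\PP(V^c)>0$ is NP-hard. This holds with scores in $\{0,1\}$, one window length and one limit.
\end{prop}
\begin{proof}
Take a formula in conjunctive normal form with $m$ variables and $k$ clauses, each on three distinct variables. The chain emits $k$ independent blocks. Block $j$ draws an assignment $y$ uniformly among the $7\cdot2^{m-3}$ that satisfy clause $j$, and emits the scores $(y_i,1-y_i,1-y_i,y_i)$ for $i=1,\dots,m$. The state stores only the three bits of the clause and the current bit.

Use windows of length $4m$ with limit $2m$. For consecutive blocks with assignments $y$ and $y'$, the window sums are $2m$ and $2m\pm(y'_i-y_i)$, $i=1,\dots,m$. A path is thus safe exactly when all blocks draw the same assignment. So $(7\cdot2^{m-3})^k\,\PP(V^c)$ is the number of satisfying assignments.
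\end{proof}

\subsection{Risk-Minimizing Control}
Consider one noise coordinate and two integrators,
\begin{equation}\label{eq:control}
dx_1=\theta_1(t)\,dW,\qquad \dot x_2=\theta_2(t)\,u_1,\qquad \dot x_3=\theta_3(t)\,u_2,\qquad x(0)=0 .
\end{equation}
The control $u\in[-1,1]^2$ is progressively measurable for a filtration in which $W$ is a scalar Wiener process, so it may use memory and randomization. Put $T=2h$ and $A_s=\frac1h\int_{s-h}^sp(t,x(t))\,dt$.

\begin{prob}\label{prob:control}
Find the optimal values
\[
C^*=\inf_u\ \sup_{s\in[h,T]}\Risk(A_s),\qquad C^*_{\rm path}=\inf_u\ \Risk\Big(\max_{s\in[h,T]}A_s\Big).
\]
\end{prob}

The first value minimizes the objective of \cite[Problem 1.1]{source}, the risk of the window average itself. The second minimizes the objective of Problem \ref{prob:main}. An instance lists piecewise linear gains $\theta_i$ and an expression for $p\in[0,1]$, built from piecewise linear, possibly periodic, functions by sums, products and composition. Its \emph{size} $\ell$ is the length of this description, plus $T$, plus a bound on the magnitudes and Lipschitz constants of the data.

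\begin{thm}\label{thm:control}
Fix a law-invariant coherent risk measure $\Risk$. There is a constant $c_{\Risk}>0$ such that it is PSPACE-hard to distinguish $C^*_{\rm path}=1/2$ from $C^*_{\rm path}\ge1/2+c_{\Risk}\ell^{-3}$. If $\Risk$ is not the mean, the same holds for $C^*$.
\end{thm}
\begin{proof}
See Appendix \ref{app:control}.
\end{proof}

PSPACE-hardness of exact decision problems with window objectives is known for finite games \cite{brazdil} and finite decision processes \cite{brihaye}. Theorem \ref{thm:control} concerns approximation, for a diffusion of fixed dimension over two window lengths.

\begin{rmk}
The mean is exceptional because $\E A_s$ is linear in the occupation measure. On a finite decision process, minimizing $\max_s\E A_s$ is the standard LP of \cite{altman} with one extra inequality per window.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

The risk of the worst window along a sample path can be bounded deterministically in polynomial time. The computation reduces to first-passage problems with one accumulator, and the memory of the windows is carried by polynomially many trajectories. Optimizing the same risks over controllers is PSPACE-hard.

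These are complexity results. The polynomials have high degree, the cost is exponential in the state dimension, and we have not implemented the method. In continuous time we do not treat stopping at a boundary, and with delay the cost is polynomial in $1/\eta$ rather than in $\log(1/\eta)$. The certificate \eqref{eq:cert} accepts any simulated paths and any validated enclosure of the kernel. A natural next step is to obtain such enclosures from moment relaxations like those of \cite{unsafe}.

\appendix

\section{Proof of Lemma \ref{lem:register}}\label{app:register}

Put $\vartheta=\theta/(2J)$, so that $(1+\vartheta)^J\le1+\theta$. For $r=J,J-1,\dots,s+1$ and $x\in\St$, we construct nondecreasing left-continuous step functions $F_{r,x}$ with values in $[0,1]$. Given the functions at time $r+1$, define
\begin{equation}\label{eq:backward}
\tilde F_{r,x}(z)=\begin{cases}1,&z>m_r\ \text{(including $z=\infty$)},\\ \sum_yP_{r+1}(x,y)\,F_{r+1,y}(z+a_{r+1}(y)),&z\le m_r,\end{cases}
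\end{equation}
where the sum is zero for $r=J$. This is again a nondecreasing left-continuous step function.

Partition $(-\infty,m_r]$ into the intervals on which $\tilde F_{r,x}$ is zero or lies in one range $((1+\vartheta)^{-j-1},(1+\vartheta)^{-j}]$. Each nonempty interval contains its right endpoint. Let $\up_{r,x}(z)$ be that endpoint, or $\infty$ if $z>m_r$. Put $F_{r,x}=\tilde F_{r,x}\circ\up_{r,x}$, so that
\begin{equation}\label{eq:round}
\tilde F_{r,x}\le F_{r,x}\le(1+\vartheta)\tilde F_{r,x}.
\end{equation}

Define the register by $z_r=\up_{r,\xi_r}(z_{r-1}+a_r(\xi_r))$. Rounding is upward, so $z_r\ge Z_r-Z_s$. The value $\infty$ is absorbing, and hence $E\subseteq E'$. Backward induction gives $\PP(E'\mid\xi_r=x,\,z_r=z)=\tilde F_{r,x}(z)$.

Let $F^*_{r,x}(z)$ be the probability, given $\xi_r=x$, that $z+Z_{r'}-Z_r>m_{r'}$ for some $r'\ge r$. These functions satisfy \eqref{eq:backward} without rounding. By \eqref{eq:round} and induction, $F_{r,x}\le(1+\vartheta)^{J-r+1}F^*_{r,x}$. Averaging over $\xi_{s+1}$ proves the second claim of the lemma.

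Every value of $\tilde F_{r,x}$ is the probability of a set of paths. It therefore has polynomial bit length, and it is at least $P_{\min}^J$ if it is nonzero. The partition thus has $O(1+J\log(1/P_{\min})/\vartheta)$ intervals. Each endpoint is some $m_{r'}$ minus a sum of at most $J$ scores. The breakpoints of $\tilde F_{r,x}$ are obtained by shifting and sorting those of the $S$ functions $F_{r+1,y}$. The construction takes polynomial time. \qed

\section{Proof of Theorem \ref{thm:sde}}\label{app:sde}

Constants $C$ depend only on $n$. Choose a step $\Delta$ that divides $h$ and such that $\nu=\Delta^{1/3}$ lies between $c_0\Theta^{-4}/2$ and $c_0\Theta^{-4}$. Here $c_0>0$ is a sufficiently small constant depending on $n$. Put $t_j=j\Delta$, $J=\lfloor T/\Delta\rfloor$ and $k=\lceil\tau/\Delta\rceil$. We will use that $\Lambda\ge\log(1/\eta)$.

\subsection{The Chain}
Let $B$ be the coordinate process on Wiener space, and let $x$ be the strong solution of $dx=f\,dt+g\,dB$ from $x_0$. Let $\St=\Delta^2\mathbb Z^n\cap[-1/\nu,1/\nu]^n$, which has $\Theta^{O(n)}$ points. Let $[\cdot]$ round each coordinate to the nearest grid value. By A3 we can list a set $\hat X_0\subseteq\St$ within Hausdorff distance $C\Delta^2$ of $X_0$. Fix $x_0\in X_0$ and $\xi_0\in\hat X_0$ within this distance of each other. Put $\xi_j=\xi_0$ for $j<0$, and
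\begin{equation}\label{eq:euler}
\xi_{j+1}=\big[\xi_j+\hat f_j\Delta+\hat g_j\,[B(t_{j+1})-B(t_j)]\big],
\end{equation}
where $\hat f_j$ and $\hat g_j$ are the rational approximations of $f(t_j,\xi_j)$ and $g(t_j,\xi_j)$ to accuracy $\Delta^2$ given by A3.

Girsanov's theorem gives two measures equivalent to Wiener measure. Under $\PP$, the process $B$ has drift $b(t,x(t),x(t-\tau))$, so $x$ solves \eqref{eq:sde}. Under $\QQ$, it has drift $b(t_j,\xi_j,\xi_{j-k})$ on $[t_j,t_{j+1})$. Under $\QQ$ the process $\xi$ is thus a delayed chain, and a Markov chain if the system is undelayed.

Let $a_j(\cdot)$ be a rational $\Delta$-approximation of $p(t_j,\cdot)$, and let $\hat\rho_j>0$ be one of $\rho(j\Delta)$. Let $\hat M$ be the maximum of $\hat\rho_{t-s}(Z_t-Z_s)/(t-s)$ over integers $0\le s<t\le J$ with $h\le(t-s)\Delta\le H$. For rational $c$, the event $\{\hat M>c\}$ is a violation event with limits $c(t-s)/\hat\rho_{t-s}$.

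\subsection{Stability}
\begin{lem}\label{lem:stab}
Let $dy=f'(t)\,dt+g'(t)\,dB$ with adapted coefficients, and let $\zeta\le T$ be a stopping time. Suppose that $|y(0)-x_0|\le\varrho$, and that $|f'(t)-f(t,y(t))|\le\varrho$ and $|g'(t)-g(t,y(t))|\le\varrho$ for $t<\zeta$. Under both $\PP$ and $\QQ$, with probability at least $1-\eta$,
\[
\sup_{t\le\zeta}|x(t)-y(t)|\le7LT\Lambda\varrho .
\]
\end{lem}
\begin{proof}
Put $z=x-y$, $r_0=4qLT\varrho$, $v=(r_0^2+|z|^2)^{1/2}$ and $\lambda_q=[\lambda+\beta\gamma+q\gamma^2]_+$. Before $\zeta$, the diffusion coefficient of $z$ has norm at most $\gamma|z|+\varrho$. The drift of $B$ has norm at most $\beta$, and the Hessian of $v^q$ in $z$ is at most $q(q-1)v^{q-2}I$. By It\^o's formula and A2, the drift of $v^q$ is at most
\[
qv^{q-2}\Big(\lambda|z|^2+\varrho|z|+\beta|z|(\gamma|z|+\varrho)+\tfrac{q-1}{2}(\gamma|z|+\varrho)^2\Big)
\le qv^{q-2}\big(\lambda_q|z|^2+2L\varrho|z|+q\varrho^2\big).
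\]
Since $v\ge\max(|z|,r_0)$, this is at most $(q\lambda_q+1/T)v^q$. Hence $e^{-(q\lambda_q+1/T)t}v^q$, stopped at $\zeta$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\eta$ we have $v\le\eta^{-1/q}e^{\lambda_qT+1/q}\,v(0)$ up to time $\zeta$. Finally $v(0)\le1.01\,r_0$ and $e^{1/q}\le1.65$.
\end{proof}

\subsection{Pathwise Error}
Interpolate \eqref{eq:euler} by $y(0)=\xi_0$ and
\[
dy=\big(\hat f_j+(\xi_j-y(t_j))/\Delta\big)\,dt+\hat g_j\,dB\qquad\text{on }[t_j,t_{j+1}).
\]
Then $y(t_{j+1})=\xi_j+\hat f_j\Delta+\hat g_j(B(t_{j+1})-B(t_j))$. Let $\zeta$ be the first time at which $|y|\ge1/(2\nu)$, or $|B(t)-B(t_j)|\ge\nu$ within a step, or $t=t_J$.

Up to $\zeta$, both roundings in \eqref{eq:euler} act on points of the cube, so $|\xi_j-y(t_j)|\le CL\Delta^2$. Also $|\hat f_j|\le CL/\nu$, which gives $|y(t)-\xi_j|\le CL\nu$ on $[t_j,t_{j+1}]$. Lemma \ref{lem:stab} therefore applies with $\varrho=CL^2\nu$. It also applies to the zero process, with $\varrho=L$. Under either measure, each of the following fails with probability at most $\eta$:
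\begin{enumerate}
\item $|x-y|\le CL^3T\Lambda\nu$ up to time $\zeta$;
\item $|x|\le7L^2T\Lambda$ on $[0,t_J]$;
\item $|B(t)-B(t_j)|<\nu$ within every step.
\end{enumerate}
For the third statement, $\beta\Delta\le\nu/2$, and the Gaussian maximal inequality bounds the failure probability by $2nT\nu^{-3}e^{-1/(8n\nu)}\le e^{-\Lambda}\le\eta$.

When all three hold, $|y|<1/(2\nu)$ up to $\zeta$, and so $\zeta=t_J$. Consecutive states $\xi_j$ then differ by at most $CL\nu$. Hence, for $t\le t_J$ and $j\le J$,
\begin{equation}\label{eq:close}
|x(t)-\xi_j|\le\delta':=CL^3T\Lambda\nu\qquad\text{whenever }|t-t_j|\le2\Delta .
\end{equation}
Since $p,\rho\in[0,1]$ and $h\ge1/L$, the weighted average in \eqref{eq:main} is $CL$-Lipschitz in the start and length of the window. Rounding both down to multiples of $\Delta$ gives an admissible grid window. Thus \eqref{eq:close} implies $|M-\hat M|\le CL\delta'\le\delta$.

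\subsection{Change of Measure}
Let $u$ be the difference of the drifts of $B$ under $\QQ$ and $\PP$. We may take these drifts equal after time $t_J$. Under either measure, $\log(d\QQ/d\PP)$ equals $\int u\cdot dW\pm\frac12\int|u|^2dt$, where $W$ is a Wiener process for that measure. On the event \eqref{eq:close} we have $|u|\le3L\delta'$, so
\[
\int|u|^2dt\le CL^8T^3\Lambda^2\nu^2\le\frac{\epsilon^2}{128\Lambda}.
\]
By the exponential martingale inequality, the probability that this bound holds while $|\int u\cdot dW|\ge\epsilon/8$ is at most $2e^{-\Lambda}\le2\eta$. The event
\[
\{|M-\hat M|\le\delta\}\cap\{|\log(d\QQ/d\PP)|\le\epsilon/4\}
\]
therefore has probability at least $1-5\eta$ under both measures. For every $c$, it follows that
\begin{equation}\label{eq:compare}
\PP(M>c+\delta)\le e^{\epsilon/4}\,\QQ(\hat M>c)+5\eta,\qquad
\QQ(\hat M>c)\le e^{\epsilon/4}\,\PP(M>c-\delta)+5\eta .
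\end{equation}

\subsection{Computation}
Under $\QQ$, each value of the rounded increment in \eqref{eq:euler} has a conditional probability that is a product of $n$ Gaussian interval probabilities. This product is at least $\exp(-C/\Delta^2)$. Using $\poly(1/\Delta)$ bits, we can replace these probabilities by rationals that sum to one and are correct within a factor $e^{\pm\epsilon/(4J)}$. This changes the probability of every event of the chain by a factor at most $e^{\pm\epsilon/4}$.

In the undelayed case, apply Theorem \ref{thm:fptas} to $\{\hat M>c\}$ with error factor $e^{\pm\epsilon/2}$.

In the delayed case, let $\bar P_t$ come from the same construction with zero drift for $B$. The likelihood ratio of $\mathcal N(b\Delta,\Delta I)$ to $\mathcal N(0,\Delta I)$ has second moment $e^{|b|^2\Delta}$, and merging outcomes cannot increase this moment. After the rational approximation, \eqref{eq:chi} holds with a rational $\chi\le e^{\beta^2\Delta+1/J}$. For $w=\lceil\max(\tau,H)/\Delta\rceil$ we get $\chi^w\le Ce^{\beta^2\max(\tau,H)}$. Apply Theorem \ref{thm:delay} with error $\eta$.

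In both cases, \eqref{eq:compare} shows that the output $\hat v(c)$ satisfies
\[
\PP(M>c+\delta)\le e^\epsilon\hat v(c)+12\eta,\qquad \hat v(c)\le e^\epsilon\,\PP(M>c-\delta)+12\eta .
\]
For each $\xi_0\in\hat X_0$, set $\bar F(c)=e^\epsilon\hat v((j-1)\delta)+12\eta$ for $c\in[j\delta,(j+1)\delta)$. Then
\[
\PP(M>c)\le\bar F(c)\le e^{2\epsilon}\,\PP(M>c-3\delta)+45\eta .
\]
Running the construction with $(\delta/3,\epsilon/2,\eta/50)$ and rounding $\bar F$ up to rationals gives \eqref{eq:sandwich}. This changes $\Theta$ by a constant factor. There are $\Theta^{O(n)}$ initial states and levels, and each chain has a description of length $\Theta^{O(n)}$, which gives the stated running times. \qed

\section{Proof of Theorem \ref{thm:control}}\label{app:control}

In the reduction, the controller plays a satisfiability game during $[0,h]$ and replays the outcome during $[h,2h]$. The sliding window compares the two copies.

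\subsection{The Game}
Consider a formula in conjunctive normal form with $m$ variables and $k$ clauses, each on three distinct variables. The variables are set in order. Each is either \emph{chosen} by a player who sees the earlier values, or is a fair \emph{random} bit. It is PSPACE-hard to distinguish two cases:
\begin{itemize}
\item[(Y)] some strategy satisfies the formula for all values of the random bits;
\item[(N)] every strategy satisfies it with probability at most $1/2$.
\end{itemize}
Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ \cite{shamir}. Take the prover's messages as chosen variables and the coins as random variables. Append the gate values of the verifier's final circuit as further chosen variables, and let the clauses express the gates and acceptance. Short clauses are padded with additional chosen variables. Stronger statements of this kind appear in \cite{cfls}.

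\subsection{The Instance}
Put $h=3(m+1)$. For $i=0,\dots,m$, call $[3i,3i+3]$ \emph{slot} $i$, and call its translate by $h$ the \emph{twin} of slot $i$. Each consists of three unit phases: noise, control and reading. The gains vanish except for the following tent functions, each supported on one phase.
\begin{itemize}
\item $\theta_1$ has height $16m$ in the noise phase of every slot and of the twin of slot $0$.
\item $\theta_2$ has height $2$ in every control phase, so $x_2$ can move between $0$ and $1$.
\item $\theta_3$ has height $2$ in the control phase of the twin of slot $0$ only, so $x_3$ is set once to a point of $[-1,1]$.
\end{itemize}
The state is constant during reading phases. An active noise phase adds to $x_1$ a Gaussian variable with standard deviation at least $8m$, independent of the past. Its density has total variation less than $1/(8m)$. Comparing a Riemann sum with the integral shows that the conditional density of $x_1$ modulo $1$ is then at least $1-1/(8m)$.

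We use four kinds of piecewise linear functions.
\begin{itemize}
\item $\varsigma:\R\to[-1,1]$ is $1$-periodic with slope $O(m)$. It equals each of $\pm1$ on a set of measure $1/2-1/(8m)$ per period.
\item $\pi_j:\R\to[0,1]$, for $j=1,\dots,k$, is the $1$-periodic trapezoid supported on the cell $[(j-1)/k,j/k]$ and equal to $1$ on its middle half.
\item $\kappa_l(z)=\clip(2-2|z-l|)$ for $l\in\{-1,0,1\}$. At every $z\in[-1,1]$ some $\kappa_l$ equals $1$, and at $z=l$ the other two vanish.
\item $\psi$ is $1$-periodic and consists of four tents of width $1/4$ and height $1/2$, with signs $+,-,-,+$. Its primitive $\Phi(t)=\int_0^t\psi$ vanishes at the integers and has range $[-1/16,1/16]$.
\end{itemize}
Index the literals of each clause by $l\in\{-1,0,1\}$. Let $e_{ijl}$ be $1$ if literal $l$ of clause $j$ is variable $i$, let it be $-1$ if the literal is the negation of variable $i$, and let it be $0$ otherwise. For $i=1,\dots,m$, define
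\[
v_i=\begin{cases}\clip(x_2),&i\text{ chosen},\\ \clip\big(\clip(x_2)+\varsigma(x_1)\big),&i\text{ random},\end{cases}
\qquad
v'_i=\clip\Big(\clip(x_2)+\sum_{j,l}e_{ijl}\,\pi_j(x_1)\,\kappa_l(x_3)\Big).
\]
Put $p=\frac12+\psi(t)v_i$ in the reading phase of slot $i$, $p=\frac12+\psi(t)v'_i$ in that of its twin, and $p=\frac12$ elsewhere. This function is Lipschitz with values in $[0,1]$. The size $\ell$ is polynomial in $m$ and $k$, and $\ell\ge\max(m,k,h)$.

From now on $v_i$ and $v_i'$ denote the values taken during their reading phases, and $Y_i=v'_i-v_i$. The integral of $p-\frac12$ over a complete phase is zero. For $t\in[0,h]$, therefore,
\begin{equation}\label{eq:window}
A_{h+t}=\frac12+\begin{cases}\Phi(t)\,Y_i/h,&t\text{ in the reading phase of slot }i\ge1,\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
In particular $A_h=1/2$, so both optimal values are at least $1/2$.

\subsection{Case (Y)}
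In a chosen slot, the controller sets $x_2\in\{0,1\}$ by the winning strategy. In a random slot, it sets $x_2=1$ if $\varsigma(x_1)\ge0$ and $x_2=0$ otherwise, so that $v_i=x_2$. The Boolean vector $(v_i)$ satisfies the formula.

In the twin of slot $0$, the controller finds a clause $j$ whose cell contains $x_1$ modulo $1$. It moves $x_3$ to the index of a true literal of that clause. In the twin of slot $i$ it sets $x_2=v_i$. The sum in $v'_i$ can be nonzero only for the selected literal. There it is nonnegative if $v_i=1$ and nonpositive if $v_i=0$, so the clipping removes it. Hence all $Y_i$ vanish, and $C^*=C^*_{\rm path}=1/2$.

\subsection{Case (N)}
Fix any control, and put $\bar v_i=\one\{v_i\ge1/2\}$. In a random slot, $\varsigma(x_1)=\pm1$ forces the value of $v_i$. Each value of $\bar v_i$ thus has conditional probability at least $1/2-1/(4m)$.

Consider the optimal winning probability of the game after the moves $\bar v_1,\dots,\bar v_i$. It does not increase at a chosen slot, and its expectation increases by at most $1/(4m)$ at a random slot. Hence $\bar v$ satisfies the formula with probability at most $3/4$.

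Suppose that $\bar v$ fails, and let $j$ be the first violated clause. It is determined at time $h$. With conditional probability at least $1/(4k)$, the final value of $x_1$ satisfies $\pi_j(x_1)=1$. Whatever $x_3$ is, some $\kappa_l(x_3)$ equals $1$. Let $i$ be the variable of that literal. Then $v'_i$ is the Boolean value that makes the literal true, while $\bar v_i$ makes it false, so $|Y_i|\ge1/2$. Consequently
\begin{equation}\label{eq:gap}
\E\max_i|Y_i|\ge\frac1{32k},\qquad \max_i\E|Y_i|\ge\frac1{32km}.
\end{equation}
Since $\Risk\ge\E$, equations \eqref{eq:window} and \eqref{eq:gap} give $C^*_{\rm path}\ge1/2+1/(512kh)$.

Now let $\Risk$ differ from the mean. Some $\mu$ in \eqref{eq:kusuoka} gives mass $\mu_0>0$ to an interval $[0,\alpha]$ with $0<\alpha<1$. Since the ES is nonincreasing in its level, $\Risk\ge\mu_0\ES_\alpha+(1-\mu_0)\E$. For bounded $Y$, the density
\[
Y'=1+(1-\alpha)\big(\one\{Y>\E Y\}-\PP(Y>\E Y)\big)
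\]
is feasible in \eqref{eq:es}, because $2-\alpha\le1/\alpha$. It gives $\ES_\alpha(Y)\ge\E Y+\frac{1-\alpha}2\,\E|Y-\E Y|$. With $c_1=\mu_0(1-\alpha)/2$, we obtain
\[
\max\{\Risk(Y),\Risk(-Y)\}\ge|\E Y|+c_1\,\E|Y-\E Y|\ge c_1\,\E|Y| .
\]
By \eqref{eq:window}, both $1/2+Y_i/(16h)$ and $1/2-Y_i/(16h)$ are averages over deterministic windows. Together with \eqref{eq:gap}, this yields $C^*\ge1/2+c_1/(512kmh)$. \qed

\end{document}
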